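\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\vec{p}}
\newcommand{\vz}{\vec{\zeta}}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vl}{\vec{\lambda}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}

\begin{document}
\title{A sharp threshold for equilibrium prices in sub-partitions of smooth vector-valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gover and Wolansky showed that, for a suitably chosen cost, a feasible demand of $n$ agents for a measure with $q$ layers may have no equilibrium price. We show that if $(q-3)(n-1)\ge3$, then \emph{every} non-degenerate continuous cost leaves some feasible demand without a price, provided the layers are non-degenerate and are smooth on some Euclidean open piece of the support. The inequality cannot be improved. If $(q-3)(n-1)\le2$ and the layers form an extended Chebyshev system on an interval, then every feasible demand has an equilibrium price for every non-degenerate Lipschitz cost.
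\end{abstract}

\section{Introduction}
A baker sells a cake of $q$ layers to $n$ agents. Every agent orders a definite amount of every layer. The layers cannot be pulled apart, so the baker only decides who receives each point of the cake, and serving a point to an agent has a cost. Suppose that the orders can be met. Are there prices, one for each agent and layer, at which a profit-maximizing baker meets them exactly?

For one layer the answer is yes. Gover and Wolansky \cite{GW} found that for several layers it can be no. They fix a demand which can be met in only one way, and then design a cost which is incompatible with it. But a baker usually knows his costs before he receives the orders. Is there a cost for which all feasible demands have prices?

We answer this for non-degenerate costs and smooth non-degenerate cakes. A cake with such a cost exists if and only if
\begin{equation}\label{thr}
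(q-3)(n-1)\le 2 .
\end{equation}
This means that there are at most three layers, or there is a single agent, or $(q,n)$ is one of $(4,2)$, $(4,3)$, $(5,2)$.

The threshold comes from a count. Consider a demand of the kind used in \cite{GW}, on a one-dimensional cake. Each cut imposes a linear equation on the $qn$ prices, and these equations have rank at most $qn-1$. For polynomial layers, the owners of the successive pieces form a Davenport--Schinzel sequence \cite{DS,SA}, and $qn$ cuts turn out to be possible exactly when (\ref{thr}) fails. We show that this count decides the problem in both directions. Under (\ref{thr}) the equations are independent for every such partition, not only for generic ones. Otherwise they are overdetermined for enough partitions to exclude every non-degenerate cost.

The multi-layer problem is developed further in \cite{Wbook,Gov,WZ}. Wang and Zhang \cite{WZ} relate it to martingale transport. There, on the line, regularity of the cost is known to restore dual attainment \cite{BLO}, and the two-layer case of our existence theorem is in the same spirit. The number of pieces in an envelope of polynomials was compared with the number of parameters by Karasev \cite[\S7]{Kar}, in connection with necklace splitting. He recalls an example of Shor in which the number of pieces is superlinear in the number of polynomials. Here we need the exact point at which the cuts first become too many.

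\section{The single layer}
Let $X$ be a compact metric space and $\mu$ a finite Borel measure on it without atoms. A \emph{sub-partition} is a family $A_1,\dots,A_n$ of essentially disjoint Borel sets, considered up to null sets. We give the remainder $A_0$ to a null agent, whose cost $c_0$ and price are zero. The costs $c_1,\dots,c_n$ of the other agents are continuous functions on $X$. With one layer, neither the cost nor the number of agents affects the existence of prices.

\medskip\noindent
{\bf Theorem} \cite{Wol,GW}: {\it If $m_i\ge0$ and $\sum_1^n m_i\le\mu(X)$, there are numbers $p_i$ and a sub-partition with $\mu(A_i)=m_i$, such that $p_i-c_i=\max_{0\le k\le n}(p_k-c_k)$ almost everywhere on $A_i$.}

\section{The multi-layer case}
Let $\vmu=(\mu^1,\dots,\mu^q)$, $q\ge2$, be non-negative measures with sum $\mu$, and let $\vz=d\vmu/d\mu$. An $n\times q$ matrix $\cM$ with rows $\vec m_i$ is a \emph{feasible demand} if $\vmu(A_i)=\vec m_i$, $1\le i\le n$, for some sub-partition. We use the non-degeneracy assumptions of \cite{GW}:
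\begin{description}
\item[i] $\vz$ is continuous.
\item[ii] $\mu(\vl\cdot\vz=0)=0$ for every $\vl\in\R^q\setminus\{0\}$.
\item[iii] $\mu(\vl\cdot\vz=c_i-c_k)=0$ for every $\vl\in\R^q$ and $0\le i<k\le n$.
\end{description}
In \cite{GW}, assumption {\bf iii} is written for $i\ge1$ only. We include $i=0$ so that ties with the null agent are negligible too. The proof of Theorem \ref{neg} does not use this addition.

For a price matrix $\cP$ with rows $\vp_1,\dots,\vp_n$, put $\vp_0=0$ and
\[
\phi(\cdot\,;\cP)=\max_{0\le k\le n}(\vp_k\cdot\vz-c_k),\qquad
A_i(\cP)=\{\vp_i\cdot\vz-c_i=\phi(\cdot\,;\cP)\}.
\]
\begin{defi}
$\cP$ is an equilibrium price for $\cM$ if $\vmu(A_i(\cP))=\vec m_i$ for $1\le i\le n$.
\end{defi}

Equilibrium prices exist in the interior of the set of feasible demands \cite{Wbook}. The demands used in \cite{GW} lie on its boundary, and are obtained as follows. Let $A_i^0(\cP)$ be the sets $A_i(\cP)$ for the zero cost, and let $\cM(\cP)$ have rows $\vmu(A_i^0(\cP))$. Let $\Omega$ be the open set of matrices for which each of $\vp_0\cdot\vz,\dots,\vp_n\cdot\vz$ is strictly the largest at some point of $\supp\mu$. For $\cP\in\Omega$, all the sets $A_i^0(\cP)$ have positive measure.

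\medskip\noindent
{\bf Theorem} \cite{GW}: {\it Assume {\bf i, ii}. For $\cP\in\Omega$, the sets $A_i^0(\cP)$ form the only sub-partition which meets $\cM(\cP)$.}

\medskip
Indeed, if $(B_i)$ meets this demand, then $\sum_i\int_{B_i}\vp_i\cdot\vz\,d\mu=\int\max_k\vp_k\cdot\vz\,d\mu$. Hence $B_i\subset A_i^0(\cP)$ up to a null set for $0\le i\le n$, and the latter sets are essentially disjoint by {\bf ii}.

The cost constructed in \cite{GW} depends on $\cP$: it is prescribed at $q+1$ points of one interface $A_i^0(\cP)\cap A_k^0(\cP)$. We reverse the order of the choices.

\begin{prob}\label{P1}
Given any cost satisfying {\bf iii}, is there a feasible demand with no equilibrium price?
\end{prob}

Two classes of cakes appear in the answer.

\begin{defi}
A smooth patch is an open subset of $X$, contained in $\supp\mu$, which is identified homeomorphically with an open ball in some $\R^D$, $D\ge1$, in such a way that $\vz$ is $C^\infty$ on it.
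\end{defi}

\begin{defi}
A $q$-dimensional space $U$ of functions, smooth near a compact interval $J$, is an (extended) Chebyshev space \cite{KS} if each non-zero member has at most $q-1$ zeros in $J$, counted with multiplicity. A Chebyshev cake is one for which $X=J$ and $\zeta_1,\dots,\zeta_q$ is a basis of such a space.
\end{defi}

The \emph{polynomial cake} is $[0,1]$ with Lebesgue measure and $\zeta_j(t)=\binom{q-1}{j-1}t^{j-1}(1-t)^{q-j}$. It is a Chebyshev cake, has a smooth patch, and satisfies {\bf i, ii}. On it the costs $c_i(t)=it^q$ satisfy {\bf iii}.

\section{Main results}
Our answer to Problem \ref{P1} consists of two theorems.

\begin{theorem}\label{neg}
Let $(q-3)(n-1)\ge3$. Assume {\bf i, ii} and that the cake has a smooth patch. For every continuous cost satisfying {\bf iii} there is a non-empty open set of matrices $\cP\in\Omega$ for which the feasible demand $\cM(\cP)$ has no equilibrium price.
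\end{theorem}

\begin{theorem}\label{pos}
Let $(q-3)(n-1)\le2$. On a Chebyshev cake, for every Lipschitz cost satisfying {\bf iii}, every feasible demand has an equilibrium price.
\end{theorem}

\begin{cor}
On the polynomial cake, fix any Lipschitz cost satisfying {\bf iii}. All feasible demands have equilibrium prices if and only if $(q-3)(n-1)\le2$.
\end{cor}

On a Chebyshev cake each interface has at most $q-1$ points, so the obstruction of \cite{GW} never occurs there. The obstruction in Theorem \ref{neg} involves several interfaces at once. Both proofs use an interpolation lemma, which we prove first.

\subsection{Interpolation along an envelope}
A \emph{change} in a word is a pair of adjacent unequal letters. A word has \emph{order} $d$ if its restriction to any two letters has at most $d$ changes. The following bounds are classical values of the Davenport--Schinzel function (see \cite{DS,RS}). We include the arguments for the three exceptional cases.

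\begin{lemma}\label{words}
Let $r\ge2$ and $(q-3)(r-2)\le2$. A word of order $d=q-1$ in $r$ letters has at most $q(r-1)-1$ changes.
\end{lemma}
\begin{proof}
Merge equal neighbours, and let $B$ be the number of changes. The case $r=2$ is the definition. For $d=1,2$ the length is at most $r$ and $2r-1$ respectively \cite{DS}, so $B\le d(r-1)\le q(r-1)-1$.

Let $r=3$ and $d\in\{3,4\}$. We need $B\le2d+1$. This is clear if only two pairs of letters occur as changes, so assume that all three do. Split the changes into $\rho\ge3$ maximal runs involving the same pair. Where two runs meet there are three consecutive distinct letters $abc$, which give a further change in the restriction to $\{a,c\}$. These are the only further changes. Hence $B+\rho-1\le3d$, which settles $d=3$. If $d=4$ and $B=10$, then $\rho=3$ and every restriction has four changes. The pair of the middle run receives no further change, so this run reads $ababa$. Both outer runs then involve the pair $\{a,c\}$, a contradiction.

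Finally let $r=4$ and $d=3$, and suppose there is such a word of length $13$. Delete a letter $a$ which occurs $k$ times, and merge equal neighbours. A merge requires consecutive letters $bab$. Since the subsequence $ababa$ is forbidden, this can happen only at the first or last occurrence of $a$. So the length drops by at most $k+2$, and by at most $k+1$ if the word begins or ends with $a$. The remaining length is at most $8$, by the case $r=3$. Thus every letter occurs at least three times, and the end letters at least four times. It follows that the word begins and ends with the same letter $a$, and that each other letter occurs three times and produces two merges. Applied to the second letter $b$, this shows that the word begins with $aba$. A later $b$ and the final $a$ give $ababa$, a contradiction.
\end{proof}

Let $U$ be a Chebyshev space of dimension $q$ on $J$, and let $f=(f_i)_{i\in I}$ be a finite family in $U$. Write $T_x(f)$ for the set of indices maximizing $f_i(x)$. A \emph{scheme} for $f$ consists of
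\begin{itemize}
\item a finite set $Z\subset J$ and non-empty sets $T_x\subset T_x(f)$ for $x\in Z$;
\item a subset $Z'\subset Z$ and, for each $x\in Z'$, one pair $i_x\ne k_x$ in $T_x$ with $f_{i_x}'(x)=f_{k_x}'(x)$.
\end{itemize}
A scheme defines a linear map
\[
E:U^I\to\prod_{x\in Z}\big(\R^{T_x}/\R\mathbf 1\big)\times\R^{Z'} .
\]
For $g\in U^I$, it records the values $(g_i(x))_{i\in T_x}$ up to a common constant at each $x\in Z$, and the number $g_{i_x}'(x)-g_{k_x}'(x)$ at each $x\in Z'$.

\begin{lemma}\label{onto}
If the $f_i$ are distinct and $r=|I|$ satisfies $(q-3)(r-2)\le2$, then $E$ is onto for every scheme.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=1$ is trivial, so let $r\ge2$.

\emph{Step 1. For any $r$ distinct members of $U$, and any scheme with $T_x=T_x(f)$ for all $x\in Z$, the target of $E$ has dimension at most $q(r-1)-1$.}

For $x\in Z$, list $T_x$ in decreasing order of the functions just to the left of $x$. If $x\in Z'$, insert a second copy of the earlier of $i_x,k_x$ immediately after the later one. Concatenate these blocks from left to right. The resulting word has at least $\sum_x(|T_x|-1)+|Z'|$ changes, and this sum is the dimension of the target. By Lemma \ref{words} it suffices to show that the word has order $q-1$.

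Fix two letters. Where their functions differ, only the larger can appear in a block. Consider a zero $x$ of their difference, of multiplicity $m$. Name the letters $a,b$ so that $f_a>f_b$ just to the left of $x$. After equal neighbours are merged, the contribution of $x$ to the restricted word is empty, $ab$ or $aba$. In the last case $f_b$ lies, to the left of $x$, between $f_a$ and a function tangent to $f_a$ at $x$. So in that case $m\ge2$.

Precede this contribution by $a$, and follow it by the letter which is larger just to the right of $x$. That letter is $b$ if $m=1$ and $a$ if $m=2$. We obtain one change if $m=1$, at most two if $m=2$, and at most three in any case. Summing over the zeros gives at most $q-1$ changes.

\emph{Step 2. An extreme configuration.}
Add points with one-element sets $T_x$ until $|Z|\ge q$. This does not alter $E$. Let $W$ be $U^I$ modulo the families with all members equal. Then $\dim W=q(r-1)$, and $E$ is defined on $W$. The polyhedral cone
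\[
C=\{g\in W:\ Eg=0,\ \ g_i(x)\ge g_l(x)\text{ for all }x\in Z,\ i\in T_x,\ l\in I\}
\]
contains $f\neq0$. It contains no line: if $\pm g\in C$, all the $g_l$ agree on $Z$, so they are equal. Hence $C$ has an extreme ray, spanned by some $f^*$.

Replacing each $T_x$ by the larger set $T_x(f^*)$, and keeping the pairs, gives a scheme for $f^*$. Call its map $E^*$. If $E^*g=0$, then $f^*\pm sg\in C$ for small $s$, so $g$ is a multiple of $f^*$ in $W$. Thus $E^*$ has rank $q(r-1)-1$. If the $f_i^*$ are distinct, Step 1 shows that $E^*$ is onto, and then so is $E$.

\emph{Step 3. Coincidences.}
Otherwise divide $I$ into classes $G$ according to equality of the $f_i^*$, and write $f^*_G$ for the common function of a class. Since $f^*\ne0$, there are at least two classes. So both the size of each class and the number of classes are smaller than $r$.

Let values $v_{x,i}$ and slope differences be prescribed. For each class $G$, the non-empty sets $T_x\cap G$ and the pairs contained in $G$ form a scheme for $(f_i)_{i\in G}$. By induction there are $g_i\in U$, $i\in G$, which have the prescribed slope differences within $G$ and satisfy
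\[
g_i(x)=v_{x,i}+\beta_{x,G}\qquad(i\in T_x\cap G)
\]
for some constants $\beta_{x,G}$.

Since $f^*\in C$, the classes meeting $T_x$ and the pairs joining different classes form a scheme for the distinct functions $f^*_G$. By induction again, there are $u_G\in U$ which correct the remaining slope differences, and for which $u_G(x)+\beta_{x,G}$ is the same for all classes meeting $T_x$. The functions $g_i+u_G$, $i\in G$, have all the prescribed data.
\end{proof}

\subsection{Existence of prices}
\begin{lemma}\label{lip}
Let $f$ be as in Lemma \ref{onto}, and let $h_i$, $i\in I$, be Lipschitz functions on $J$. There are $u_i\in U$ such that $u_i+h_i=\max_k(u_k+h_k)$ at every point where $f_i$ is strictly the largest.
\end{lemma}
\begin{proof}
Let $Z$ be the finite set of points with $|T_x(f)|\ge2$, and let $T_x=T_x(f)$. For $x\in Z$, let $a$ and $b$ be the indices of the largest function just to the left and just to the right of $x$. At an endpoint of $J$, let both be the index on the inner side. Put $x$ in $Z'$, with the pair $a,b$, if $a\ne b$ and $f_a'(x)=f_b'(x)$.

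By Lemma \ref{onto} there is $g\in U^I$ such that $H_i=g_i+h_i$ satisfy, at each $x\in Z$,
\[
H_a(x)=H_b(x)>H_k(x)\qquad(k\in T_x\setminus\{a,b\}),
\]
and such that $g_b'(x)-g_a'(x)>\operatorname{Lip}(h_b-h_a)$ when $x\in Z'$. We claim that $u=Rf+g$ works for large $R$.

Consider a small neighbourhood of $x\in Z$, chosen independently of $R$. An index $k\in T_x\setminus\{a,b\}$ causes no difficulty there, since $H_k<\min(H_a,H_b)$. For $k\notin T_x$, the function $f_k$ is below the maximum by a fixed positive amount, and large $R$ suffices. If $a\ne b$, it remains to check that
\[
R\,\frac{f_b(t)-f_a(t)}{t-x}+\frac{H_b(t)-H_a(t)}{t-x}\ge0
\]
near $x$. The first quotient is non-negative and the second is bounded. If $x\notin Z'$, the first is bounded away from zero. If $x\in Z'$, the second is positive. So the inequality holds for large $R$.

Outside these neighbourhoods the largest $f_i$ exceeds the others by a fixed positive amount, and large $R$ again suffices.
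\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Let $U$ be the span of the $\zeta_j$. We prove the following statement by induction on the size of a non-empty set $I\subset\{0,\dots,n\}$.
\begin{quote}
For every Borel partition $(B_i)_{i\in I}$ of a set $Y\subset J$, there are $g_i\in U$ and a partition $(A_i)_{i\in I}$ of $Y$ with $\vmu(A_i)=\vmu(B_i)$, such that $g_i-c_i=\max_{k\in I}(g_k-c_k)$ almost everywhere on $A_i$.
\end{quote}
The theorem follows on taking $Y=J$ and $I=\{0,\dots,n\}$. If $\vp_i\cdot\vz=g_i-g_0$, then $A_i=A_i(\cP)$ up to null sets, by {\bf iii}.

The case $|I|=1$ is trivial. Otherwise let $W$ be $U^I$ modulo the families with all members equal, and define on it
\[
\Phi(g)=\int_Y\max_{k\in I}(g_k-c_k)\,d\mu-\sum_{i\in I}\int_{B_i}g_i\,d\mu .
\]
Let $\Phi_0$ be the same expression with zero costs. It is continuous, non-negative and positively homogeneous, and $\Phi-\Phi_0$ is bounded.

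Suppose that $\Phi_0>0$ on $W\setminus\{0\}$. Then $\Phi$ is coercive and has a minimizer $g$. Let $A_i\subset Y$ be the set where $g_i-c_i$ is maximal. By {\bf iii} the maximizing index is unique almost everywhere. Differentiating $\Phi$ with respect to $g_i$ in the direction $\zeta_j$ gives $\mu^j(A_i)=\mu^j(B_i)$, as required.

Suppose instead that $\Phi_0(f)=0$ for some $f\ne0$. Then $f_i$ is maximal almost everywhere on $B_i$. Divide $I$ into classes $G$ according to equality of the $f_i$. There are at least two classes, and their functions $f_G$ agree pairwise at finitely many points. So $f_G$ is strictly the largest almost everywhere on $Y_G=\bigcup_{i\in G}B_i$.

Apply the induction hypothesis to each $Y_G$, obtaining $g_i$ and $A_i$ for $i\in G$. The functions $h_G=\max_{i\in G}(g_i-c_i)$ are Lipschitz on $J$. There are at most $n+1$ classes, so Lemma \ref{lip} applies to $(f_G)$ and $(h_G)$ and gives functions $u_G$. Then $g_i+u_G$, $i\in G$, and the sets $A_i$ have the required properties.
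\end{proof}

\subsection{Envelopes with too many cuts}
Call $x$ a \emph{simple crossing} of a family of $C^1$ functions if exactly two of them attain the maximum at $x$, and their slopes there differ. A simple crossing persists, at a nearby point, under $C^1$-small perturbations.

\begin{defi}
A $(q,r)$-model consists of polynomials $f_0,\dots,f_r$ of degree less than $q$, each strictly the largest somewhere, and a finite set $Z\subset\R$, such that with $T_x=T_x(f)$:
\begin{description}
\item[(a)] each $x\in Z$ is a simple crossing, or else $|T_x|=3$, the three slopes are distinct, and the middle one belongs to $f_0$;
\item[(b)] $\sum_{x\in Z}(|T_x|-1)=qr$;
\item[(c)] the set $Z_0=\{x\in Z:0\in T_x\}$ has exactly $q+1$ points.
\end{description}
\end{defi}

\begin{lemma}\label{models}
Models exist for $(q,r)=(4,4)$, for $(5,3)$, and for $(q,2)$ with any $q\ge6$.
\end{lemma}
\begin{proof}
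In each construction every function takes part in a simple crossing, and so is strictly the largest somewhere.

\emph{The case $(4,4)$.} We realize a degenerate form of a classical word of order three \cite{DS}. For small $\eps>0$ let
\[
f_0=0,\qquad f_1=\eps t(1-t^2)-2\eps^2t^2,\qquad f_3=-(t+1)^2(t+\tfrac12)-\tfrac18\eps^2,
\]
and let $f_2(t)=f_1(-t)$, $f_4(t)=f_3(-t)$.

Substitute $t=-1+\eps s$ and divide by $\eps^2$. As $\eps\to0$, the functions $f_0,f_1,f_2,f_3$ converge locally in $C^1$ to
\[
0,\qquad -2s-2,\qquad 2s-2,\qquad \tfrac12s^2-\tfrac18,
\]
while $f_4$ tends to $-\infty$. The limit has six simple crossings, at $s=\pm\frac12,\pm\frac32,\pm\frac52$. Only the first two involve $f_0$. Near $t=-\frac12$ we have $f_2>0>\max(f_1,f_4)$, and there is a seventh simple crossing, of $f_2$ and $f_3$.

Reflection gives seven more simple crossings with $t>0$. Finally $T_0=\{0,1,2\}$, with slopes $0,\eps,-\eps$. The sum in (b) is $14+2=16$, and $|Z_0|=5$.

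\emph{The case $(5,3)$.} Let $\psi(\theta)=\sqrt3\cos\theta-\cos2\theta$, and on the circle take
\[
f_0=\psi(\pi/12),\qquad f_j(\theta)=\psi(\theta-2\pi j/3)\quad(j=1,2,3).
\]
The family is invariant under $\theta\mapsto-\theta$ and under rotation by $2\pi/3$, so it suffices to examine $[0,\pi/3]$. We have
\[
\psi(\alpha+\pi/3)-\psi(\alpha-\pi/3)=\sqrt3\,\sin\alpha\,(2\cos\alpha-\sqrt3).
\]
Taking $\alpha=\theta+\pi/3$ shows that $f_2<f_3=\psi$ on $[0,\pi/3]$. Taking $\alpha=\theta-\pi/3$ shows that $f_3-f_1$ is positive on $[0,\pi/6)$ and has simple zeros at $\pi/6$ and $\pi/3$. Also $\psi'=\sin\theta\,(4\cos\theta-\sqrt3)>0$ on $(0,\pi/3]$.

Hence there are simple crossings at $\pm\pi/12$, $\pm\pi/6$ and $\pi/3$, modulo $2\pi/3$. These are $15$ points, and $6$ of them involve $f_0$. The substitution $t=-\cot(\theta/2)$, $0<\theta<2\pi$, followed by multiplication by $(1+t^2)^2$, gives polynomials of degree at most four with the same crossings.

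\emph{The case $(6,2)$.} For large $K$ let $f_1=0$ and
\[
f_0=(9-t^2)\prod_{j=2}^4\Big(1-\frac{t}{jK}\Big),\qquad
f_2=f_0+\frac{(t^2-1)(t^2-4)}{100}\Big(1-\frac tK\Big).
\]
At $\pm1,\pm2$ we have $f_0=f_2>0$. At $2K,3K,4K$ we have $f_0=f_1>f_2$. These are seven simple crossings involving $f_0$.

The signs of $f_2$ at $-20,-4,-3,3,4,20,K$ are $+,-,+,+,-,+,-$. So $f_2$ has five zeros, necessarily simple, in the region $|t|>3$, $t<K$. In that region $f_0<0$. This gives five simple crossings of $f_1$ and $f_2$, and twelve in all. Note also that $f_0(5K)>0>f_2(5K)$.

\emph{From $(q,2)$ to $(q+1,2)$.} Suppose that a model has only simple crossings, that $f_1=0$, and that $f_0f_2<0$ at some $R>\max Z$. Fix $R'>R$ with $f_0f_2<0$ on $[R,R']$. For $i=0,2$, replace $f_i$ by $(R-t)f_i-\eps$, with $\eps>0$ small. The old crossings persist. Each of the two new polynomials has a simple zero near $R$, at which the other is negative. So we gain two simple crossings, exactly one of which involves $f_0$. The new product is negative at $R'$, and the step can be repeated.
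\end{proof}

\subsection{Non-existence for every cost}
\begin{proof}[Proof of Theorem \ref{neg}]
Put $r=4$ if $q=4$, $r=3$ if $q=5$, and $r=2$ if $q\ge6$. Then $r\le n$ and $(q-3)(r-2)\le2$. Take a $(q,r)$-model, and write $Z_0=\{x_0,\dots,x_q\}$.

Choose distinct points $s_0,\dots,s_n\notin Z$ such that $f_i$ is strictly the largest at $s_i$ for $i\le r$. For $r<k\le n$ put $f_k(t)=\max_{i\le r}f_i(s_k)+1-K(t-s_k)^2$. If $K$ is large, the sets $T_x$, $x\in Z$, are unchanged, and every $f_i$ is strictly the largest at $s_i$. Let $J$ be a compact interval containing all these points in its interior. We identify a polynomial with its coefficient vector, so that $f_i(t)=f_i\cdot v(t)$ with $v(t)=(1,t,\dots,t^{q-1})$.

Call $\cP\in\Omega$ \emph{good} if $\cM(\cP)$ has an equilibrium price. Suppose, for a contradiction, that the good matrices are dense in $\Omega$.

\medskip\noindent
{\bf Claim.} {\it There is $\eta>0$ with the following property. Let $\gamma:J\to\supp\mu$ be continuous, and let $L$ be an invertible matrix such that $w=L\vz\circ\gamma$ is $C^1$ and $\|w-v\|_{C^1(J)}<\eta$. Then the vectors $\vz(\gamma(x_j))$, $1\le j\le q$, form a basis. If $\vl\cdot\vz=c_1-c_2$ at $\gamma(x_1),\dots,\gamma(x_q)$, then the same equality holds at $\gamma(x_0)$.}

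\medskip
The first assertion holds for small $\eta$, because any $q$ of the vectors $v(x)$ are independent. Steps 1--4 prove the second.

\emph{Step 1. Stresses.} We borrow a term from rigidity theory. Given vectors $z_x\in\R^q$, $x\in Z$, a \emph{stress} is a family of numbers $\sigma_{x,i}$, vanishing for $i\notin T_x$, with
\[
\sum_i\sigma_{x,i}=0\quad(x\in Z),\qquad \sum_x\sigma_{x,i}z_x=0\quad(0\le i\le r).
\]
We show that if each $z_x$ is close enough to $v(x)$, then a non-zero stress has $\sigma_{x_j,0}\ne0$ for every $j$. In particular, the stresses then form a space of dimension at most one.

For each $j$, the assertion says that a homogeneous linear system has only the zero solution. This is an open condition, so it suffices to treat $z_x=v(x)$. If $\sigma_{x_j,0}=0$, then all $\sigma_{x,0}$ vanish, because the other $q$ vectors $v(x)$, $x\in Z_0$, are independent. Now consider the scheme for $f_1,\dots,f_r$ with sets $T_x\setminus\{0\}$ and $Z'=\emptyset$. The remaining $\sigma_{x,i}$ define a functional on the target of its map $E$ which vanishes on the range. By Lemma \ref{onto} this functional is zero.

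\emph{Step 2. Placing the model on the curve.} Put $a_k=f_k$ for $k=0$ and for $k>r$. For $1\le k\le r$, choose $a_k\in\R^q$ such that
\[
a_k\cdot w(x)=a_0\cdot w(x)\qquad\text{for all }x\in Z_0\text{ with }k\in T_x .
\]
There are at most $q-1$ such points, since they are zeros of $f_k-f_0$. For small $\eta$ the equations are therefore uniformly independent, and we may take $a_k=f_k+O(\eta)$.

Each $x\in Z\setminus Z_0$ is a simple crossing, and persists for the functions $a_i\cdot w$ at a nearby point $\tilde x$. For $x\in Z_0$ put $\tilde x=x$. We now fix $\eta$ so small that the following hold. The maximizing indices at $\tilde x$ are exactly those in $T_x$, and their slopes are strictly ordered as in the model. Each $a_i\cdot w$ is strictly the largest at $s_i$. Step 1 applies to $z_x=w(\tilde x)$.

\emph{Step 3. A price forces a relation among the costs.} An \emph{edge} is a triple $e=(x;i,k)$, where $x\in Z$ and $k$ follows $i$ immediately in the order of slopes on $T_x$. By (b) there are $qr$ edges.

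Let $\pi$ be a permutation of $\{0,\dots,n\}$. For $b=(b_0,\dots,b_n)\in(\R^q)^{n+1}$ define a matrix $\cP_\pi(b)$ by
\[
\vp_{\pi(i)}=L^{\mathsf T}\big(b_i-b_{\pi^{-1}(0)}\big).
\]
Its zero-cost partition gives agent $\pi(i)$ the set where $b_i\cdot L\vz$ is maximal. The map $\cP_\pi$ is linear and onto, hence open, and it sends a neighbourhood of $a=(a_0,\dots,a_n)$ into $\Omega$. So the $b$ for which $\cP_\pi(b)$ is good are dense near $a$.

Since $\sum_j\zeta_j=1$ on $\supp\mu$, we can change $a_0$ so as to add a small positive constant to $a_0\cdot w$. By (a), each triple point then splits into two simple crossings, one for each of its edges. All these crossings survive a further small perturbation. Hence there is a sequence $b\to a$ such that $\cP_\pi(b)$ is good, and such that every edge $e=(x;i,k)$ has a simple crossing $t_e$ of $b_i\cdot w$ and $b_k\cdot w$, with $t_e\to\tilde x$.

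Fix a term of this sequence, and consider the linear map
\[
F:(\R^q)^{r+1}\to\R^{qr},\qquad (Fg)_e=(g_i-g_k)\cdot w(t_e).
\]
Its kernel contains the $q$-dimensional diagonal, and also $(b_0,\dots,b_r)$, which is not diagonal. So its rank is at most $qr-1$, and some unit vector $\omega$ is orthogonal to its range.

Let $\cP'$ be an equilibrium price for $\cM(\cP_\pi(b))$. The sub-partition meeting this demand is unique. Therefore $\vp\,'_{\pi(i)}\cdot\vz-c_{\pi(i)}=\phi(\cdot\,;\cP')$ almost everywhere on the open set where $b_i\cdot L\vz$ is strictly the largest. By continuity, this equality holds at every point of that set in $\supp\mu$, and at limits of such points. The point $\gamma(t_e)$ is such a limit for both $i$ and $k$. Thus
\[
(c_{\pi(i)}-c_{\pi(k)})(\gamma(t_e))=(\vp\,'_{\pi(i)}-\vp\,'_{\pi(k)})\cdot L^{-1}w(t_e).
\]
The right sides form a vector in the range of $F$, so
\begin{equation}\label{rel}
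\sum_{e=(x;i,k)}\omega_e\,(c_{\pi(i)}-c_{\pi(k)})(\gamma(t_e))=0 .
\end{equation}

Let $b\to a$ along a subsequence on which $\omega$ converges, and denote the limit again by $\omega$. Let each edge $e=(x;i,k)$ contribute $\omega_e$ to $\sigma_{x,i}$ and $-\omega_e$ to $\sigma_{x,k}$. The orthogonality to the range of $F$ shows in the limit that $\sigma$ is a stress for $(z_x)$. It is non-zero, because the edges at each $x$ form a path. By Step 1 it does not depend on $\pi$, up to a scalar factor.

Fix this stress, and put $\sigma_i(h)=\sum_x\sigma_{x,i}h(\gamma(\tilde x))$. The limit of (\ref{rel}) is
\begin{equation}\label{perm}
\sum_{i=0}^r\sigma_i(c_{\pi(i)})=0\qquad\text{for every }\pi .
\end{equation}

\emph{Step 4. Exchanging two agents.} For $1\le k\le r$, take $\pi$ with $\pi(0)=1$ and $\pi(k)=2$. Subtract from (\ref{perm}) the same relation with these two values exchanged. This gives $\sigma_0(c_1-c_2)=\sigma_k(c_1-c_2)$. Since $\sum_0^r\sigma_i=0$, we obtain $\sigma_0(c_1-c_2)=0$. Also $\sigma_0(\vz)=0$, by the definition of a stress. Hence for every $\vl$,
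\[
\sum_{j=0}^q\sigma_{x_j,0}\,(c_1-c_2-\vl\cdot\vz)(\gamma(x_j))=0 .
\]
As $\sigma_{x_0,0}\ne0$, the Claim follows.

\emph{Step 5. Curves in the patch.} Let $O\subset\R^D$ be the smooth patch. By {\bf ii}, $\vz$ maps no non-empty open subset of $O$ into a proper subspace of $\R^q$.

For a subinterval $J'\subset[0,1]$, consider the curves $\gamma\in C^\infty([0,1],O)$ for which $\vz(\gamma(J'))$ spans $\R^q$. They form an open set. This set is also dense. Indeed, choose $q$ parameters in $J'$, and move the corresponding points slightly, one after another, so that their images under $\vz$ become independent. These moves are realized by adding a small interpolation polynomial to $\gamma$.

By Baire's theorem, some curve $\gamma_*$ has this property for all $J'$ with rational endpoints. The Wronskian of $\vz\circ\gamma_*$ is then non-zero at some $t_0\in(0,1)$. Otherwise, on some subinterval, $\vz\circ\gamma_*$ would satisfy a scalar linear differential equation of order less than $q$, and would stay in a proper subspace.

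By Taylor's formula there is an invertible matrix $L_1$ with $L_1\vz(\gamma_*(t_0+s))=v(s)+O(s^q)$, where the error has derivative $O(s^{q-1})$. Put
\[
\gamma(t)=\gamma_*(t_0+\delta t),\qquad L=\operatorname{diag}(1,\delta^{-1},\dots,\delta^{1-q})\,L_1 .
\]
Then $\|L\vz\circ\gamma-v\|_{C^1(J)}=O(\delta)$. Fix $\delta$ for which this norm is less than $\eta$. Let $\vl$ be the vector with $\vl\cdot\vz=c_1-c_2$ at $\gamma(x_1),\dots,\gamma(x_q)$.

Let $\ell$ be a polynomial which equals $1$ at $x_0$ and $0$ at $x_1,\dots,x_q$. For all $y\in O$ close to $\gamma(x_0)$, the curve
\[
\gamma_y(t)=\gamma(t)+\ell(t)\,(y-\gamma(x_0))
\]
satisfies the hypothesis of the Claim with the same $L$. It agrees with $\gamma$ at $x_1,\dots,x_q$, and $\gamma_y(x_0)=y$. So $c_1(y)-c_2(y)=\vl\cdot\vz(y)$ on a non-empty open subset of $O$. This set has positive measure, which contradicts {\bf iii}.
\end{proof}

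\section{Consequences for multi-layer transport}
The dual of the semi-discrete multi-layer transport problem is
\[
\sup_{\cP}\ \sum_{i=1}^n\vp_i\cdot\vec m_i-\int_X\phi(x;\cP)\,d\mu .
\]
Under {\bf iii} this concave function is continuously differentiable, and its gradient has rows $\vec m_i-\vmu(A_i(\cP))$. Its maximizers are therefore exactly the equilibrium prices.

The paper \cite{GW} ends by asking for conditions under which a dual maximizer exists. Under the hypotheses of Theorem \ref{neg}, no further condition on the cost and the cake, not even analyticity, gives a maximizer for all feasible demands. The demand itself must be restricted. The failure also affects nearby demands which do have prices. If these converge to a demand of Theorem \ref{neg}, their prices tend to infinity, since a limit point of the prices would be an equilibrium price.

In Theorem \ref{pos}, Lipschitz continuity cannot be replaced by H\"older continuity of any exponent $0<\beta<1$. On the polynomial cake take $n=1$, $c_1(t)=\operatorname{sgn}(t-\frac12)|t-\frac12|^\beta$, and the demand $\vmu([\frac12,1])$, which has a unique sub-partition. An equilibrium price would give a polynomial which vanishes at $\frac12$ and is at least $(t-\frac12)^\beta$ on $[\frac12,1]$. There is no such polynomial.

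Smoothness of the layers entered the proof of Theorem \ref{neg} only in Step 5. We have not determined whether it is needed.

\medskip\noindent
{\bf Question}: {\it Does Theorem \ref{neg} hold without a smooth patch, for every cake which satisfies {\bf i, ii} and has connected support?}

\end{document}
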